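\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\amp}{\mathbin{\&}}
\newcommand{\If}{\mathit{if}}
\newcommand{\eval}{\mathit{eval}}
\newcommand{\run}{\mathit{run}}
\newcommand{\fail}{\mathit{fail}}
\newcommand{\flounder}{\mathit{flounder}}
\newcommand{\dfnf}{\mathit{dfnf}}
\newcommand{\outcome}{\mathit{outcome}}
\newcommand{\body}{\mathit{body}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\one}{\mathbf{1}}

\title{Short Proofs of the Witness and Denotation Theorems\\ for Firm Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firm cut is a mode-restricted form of the Prolog cut, introduced by
Andrews. He proved that it has the witness properties, and that the
outcome of every closed, non-floundering goal is given by a three-valued
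valuation of the normal forms of its unfoldings. Short, self-contained
proofs of both theorems are given, under the original hypotheses.

Substitutions are first replaced by sets of ground assignments. The
witness properties then follow by intersecting a computation with a
single assignment. For the second theorem, each formula is given a finite
list of truth functions. Normalization does not change this list, and one
induction shows that a computation reads it from left to right. No
confluence argument is needed, and computations of a formula are never
compared with computations of its normal form.
\end{abstract}

\section{Introduction}

The Prolog cut lets a program commit to the first solution of a subgoal.
The price is that a goal may fail although one of its instances succeeds.
Andrews (2003) showed that this anomaly disappears if commitment is allowed
only when the inputs of the subgoal are ground. He called the resulting
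construct \emph{firm cut}, and its operational semantics the
\emph{conservative} semantics. A computation which violates the
restriction stops, and is said to \emph{flounder}.

\subsection{The Two Theorems}

There are two principal results about the conservative semantics. Both
concern an arbitrary program $P$ in completed form (one clause for each
predicate), over a language with at least two ground terms.
\begin{enumerate}
\item (Witness properties) A successful goal has a successful ground
  instance, and all ground instances of a failing goal fail.
\item (Denotation) If a closed goal $G$ does not flounder, then it
  succeeds, fails or diverges according as
  \[ \max\nolimits_k \{\, v(\dfnf(G')) \mid
     G' \text{ is an unfolding of } G \,\} \]
  is $T$, $F$ or $U$.
\end{enumerate}
Here $\dfnf$ is a kind of disjunctive normal form, $v$ is a three-valued
valuation, and $\max_k$ selects the most defined value. The interest of
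the second theorem is that this expression does not mention unification
or answer substitutions.

\subsection{This Paper}

We give shorter proofs of both theorems. The only outside result used is
the unification theorem, stated in Section~\ref{sec:notation}.

Section~\ref{sec:background} describes the original proofs and the sources
of our ideas, and Section~\ref{sec:notation} fixes notation.
Section~\ref{sec:operational} restates the conservative semantics in terms
of sets and derives the witness properties. Section~\ref{sec:abstract}
proves the denotation theorem, and Section~\ref{sec:conclusions} concludes.

\section{Background and Related Work}
\label{sec:background}

We discuss first the proofs which we simplify, and then the other work on
which we draw.

\subsection{The Original Proofs}

The two theorems, and the definitions needed to state them, come from
Andrews (2003), which extends his treatment of Prolog without cut
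(Andrews 1997). We know of no later proof of either theorem.

Andrews obtains the witness properties from three inductive lemmas, on
failure, on monotonicity of substitutions, and on success. He reaches the
denotation theorem through four ``raising lemmas''. These rest on:
\begin{itemize}
\item a comparison between unfolding and a ``pessimistic'' semantics, in
  which every predicate call diverges;
\item termination and local confluence of five rewrite rules;
\item a transformation of computations for each rewrite rule, with three
  of the five cases referred to the 1997 paper; and
\item the witness properties, together with a partial converse whose proof
  is also referred to the 1997 paper.
\end{itemize}
We keep the first step (Lemma~\ref{lem:unfold}) and a termination argument
(Appendix~\ref{app}). The rest is replaced by Lemmas~\ref{lem:nf}
to~\ref{lem:main}.

\subsection{Related Semantics}

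Denotational semantics for the unrestricted cut, such as those of Debray
and Mishra (1988) and Spoto (2000), record sequences of computed answers.
Drabent (2016) proves completeness of programs with cut by studying pruned
search trees. These works do not address the two theorems above.

Several of our devices are borrowed. Viewing a substitution as its set of
solutions is standard in constraint logic programming (Jaffar and Lassez
1987), and Lemma~\ref{lem:restrict} is a relative of the classical lifting
lemma. The idea of making a ground semantics for depth-first search
compositional by using sequences of values is due to Elbl (1999). Our lists
of branches are a finite form of that idea, with clauses read off from
Andrews' rewrite rules. The sequential connectives are those of McCarthy
(1963). The termination proof uses the usual method of monotone
interpretations (Dershowitz 1987).

\section{Notation and Syntax}
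\label{sec:notation}

Formulas, also called goals, are given by
\[ G ::= s=t \mid p(\vec t\,) \mid G \amp G \mid G \vee G \mid \neg G
   \mid \exists x\,G \mid \If[\vec x](G,G). \]
The formula $\If[\vec x](B,C)$ binds the distinct variables $\vec x$ in
both $B$ and $C$. It runs $C$ on the first solution of $B$, and is the form
which cut takes in completed programs. Bound variables are renamed whenever
necessary. A formula is \emph{closed} if it has no free variables. A
\emph{stack} $\alpha$ is a finite sequence of formulas, and $\epsilon$ is
the empty stack.

We fix a program $P$ in completed form: each predicate has one clause
$p(\vec x) \leftarrow B$, where the $\vec x$ are distinct and include the
free variables of $B$. We write $\body(p(\vec t\,))$ for
$B[\vec x:=\vec t\,]$.

The set $H$ of ground terms contains two distinct terms $0$ and $1$. For a
finite set $V$ of variables, $H^V$ is the set of \emph{assignments} of
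ground terms to $V$. We write $\one$ for the one-element set $H^\emptyset$.

The unification theorem (see Apt 1997) says that two unifiable terms have
an idempotent unifier $\sigma$, involving only their variables, such that
their unifiers are exactly the substitutions $\sigma\gamma$. By an
\emph{mgu} we mean such a $\sigma$.

\section{The Operational Semantics}
\label{sec:operational}

In this section we recall the conservative semantics, remove unification
from it, and prove the witness properties.

\subsection{The Conservative Rules}

Andrews' rules for the judgement $\theta:\alpha\Rightarrow\rho$ are
deterministic up to renaming, so we present them as a recursive procedure
$\eval(\theta;\alpha)$. No free variable of $\alpha$ is bound by $\theta$.
The result, if there is one, is a substitution, $\fail$ or $\flounder$.
\begin{align*}
\eval(\theta;\epsilon) &= \theta\\
\eval(\theta;s=t,\alpha) &= \eval(\theta\sigma;\alpha\sigma)
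  \text{ if $s,t$ have an mgu $\sigma$, and $\fail$ otherwise}\\
\eval(\theta;B\amp C,\alpha) &= \eval(\theta;B,C,\alpha)\\
\eval(\theta;B\vee C,\alpha) &= \eval(\theta;B,\alpha),
  \text{ or $\eval(\theta;C,\alpha)$ if the former is $\fail$}\\
\eval(\theta;\exists x\,B,\alpha) &= \eval(\theta;B[x:=x'],\alpha)\\
\eval(\theta;p(\vec t\,),\alpha) &= \eval(\theta;\body(p(\vec t\,)),\alpha)\\
\eval(\theta;\neg B,\alpha) &= \eval(\theta;\alpha)
  \text{ if $\rho=\fail$, and $\fail$ otherwise}\\
\eval(\theta;\If[\vec x](B,C),\alpha) &= \fail
  \text{ if $\rho=\fail$, and $\eval(\rho;C[\vec x:=\vec x']\rho,\alpha)$
  otherwise.}
\end{align*}
Primed variables are new to the whole computation. The last two clauses
begin with a \emph{mode check}: they flounder unless $\exists\vec x\,B$ is
closed, where $\vec x$ is empty in the case of negation. They then compute
the \emph{test} $\rho=\eval(\theta;B[\vec x:=\vec x'])$. Floundering
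anywhere ends the whole computation with the result $\flounder$.

A successful result has the form $\theta\delta$, where the \emph{answer}
$\delta$ is the product of the mgus on the successful path. Thus $\delta$
involves only free variables of $\alpha$ and new variables. A goal $G$
\emph{succeeds}, \emph{fails} or \emph{flounders} if $\eval(();G)$ does so,
where $()$ is the empty substitution. It \emph{diverges} if there is no
result.

\subsection{Computing with Sets of Assignments}

Let $S\subseteq H^V$, where $V$ contains the free variables of $\alpha$.
We define a procedure $\run(S;\alpha)$ whose result, if there is one, is a
subset of $S$ or $\flounder$. Put $\run(\emptyset;\alpha)=\emptyset$, and
for nonempty $S$ put
\begin{align*}
\run(S;\epsilon) &= S\\
\run(S;s=t,\alpha) &= \run(\{a\in S\mid sa=ta\};\alpha)\\
\run(S;B\amp C,\alpha) &= \run(S;B,C,\alpha)\\
\run(S;B\vee C,\alpha) &= \run(S;B,\alpha),
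  \text{ or $\run(S;C,\alpha)$ if the former is $\emptyset$}\\
\run(S;\exists x\,B,\alpha) &= \pi\,\run(S\times H^{\{x\}};B,\alpha)\\
\run(S;p(\vec t\,),\alpha) &= \run(S;\body(p(\vec t\,)),\alpha)\\
\run(S;\neg B,\alpha) &= \run(S;\alpha)
  \text{ if $Q=\emptyset$, and $\emptyset$ otherwise}\\
\run(S;\If[\vec x](B,C),\alpha) &= \pi\,\run(S\times Q;C,\alpha).
\end{align*}
Bound variables are taken outside $V$, and $\pi$ is projection to $H^V$.
The mode check now requires that all members of $S$ agree on the free
variables of $\exists\vec x\,B$. The test is
\[ Q=\run(H^{\vec x};Ba), \]
where the choice of $a\in S$ is immaterial. Floundering again ends the
whole computation.

For a map $\tau$ from $V$ to terms, let $[\tau]\subseteq H^V$ be its set of
ground instances. This set is never empty.

\begin{lemma}[Correspondence]
\label{lem:sets}
Let $V$ contain the free variables of $\alpha$, and let $\tau$ map $V$ to
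terms whose variables are not bound by $\theta$. Then
$\eval(\theta;\alpha\tau)$ terminates iff $\run([\tau];\alpha)$ does. The
result $\flounder$ corresponds to $\flounder$, the result $\fail$ to
$\emptyset$, and an answer $\delta$ to $[\tau\delta]$.
\end{lemma}

\begin{proof}
By induction on the length of either computation, it suffices to see that
matching clauses make corresponding calls. This is immediate for the empty
stack, conjunction, disjunction and predicate calls.

\emph{Equations.} A ground instance $\tau\gamma$ satisfies $s=t$ iff
$\gamma$ unifies $s\tau$ and $t\tau$. Hence
$\{a\in[\tau]\mid sa=ta\}$ is $[\tau\sigma]$ if these terms have an mgu
$\sigma$, and is empty otherwise.

\emph{Quantifiers.} Extending $\tau$ by $x\mapsto x'$ turns $[\tau]$ into
$[\tau]\times H^{\{x\}}$. Forgetting $x$ in the result is the projection
$\pi$.

\emph{Negation and $\If$.} As $H$ has two distinct elements, $y\tau$ is
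ground iff all members of $[\tau]$ agree on $y$. So the mode checks agree.
If they are passed, then $B\tau=Ba$, and the tests correspond under the map
$\tau_0:\vec x\mapsto\vec x'$. This settles negation and failed tests.
Suppose the test of an $\If$ has answer $\delta$, so that
$Q=[\tau_0\delta]$. Since $\delta$ involves only new variables, it leaves
$\tau$ unchanged, and the terms of $\tau$ and $\tau_0\delta$ share no
variable. Thus $\eval$ continues with the stack
$(C,\alpha)(\tau\cup\tau_0\delta)$, and
$[\tau\cup\tau_0\delta]=[\tau]\times Q$. Forgetting $\vec x$ in the result
is again $\pi$.
\end{proof}

Unification plays no further part in the paper.

\subsection{The Witness Properties}

Shrinking $S$ to a nonempty subset cannot spoil a mode check or change a
test. A computation can therefore be replayed on a subset.

\begin{lemma}[Restriction]
\label{lem:restrict}
Let $\run(S;\alpha)$ be a set $R$, and let $S'\subseteq S$. If $R$ is empty
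or meets $S'$, then $\run(S';\alpha)=R\cap S'$.
\end{lemma}

\begin{proof}
By induction on the computation. The case $S'=\emptyset$ is trivial.
Otherwise the same clause applies to $S'$ as to $S$, with the same test if
it has one, and we apply the induction hypothesis to its other recursive
calls. Only two points need checking. In a disjunction, the first call
returns either $\emptyset$ or $R$, so the hypothesis applies to it in both
cases. For $\exists$ and $\If$ we have $R=\pi R_1$ with
$R_1\subseteq S\times Q$, taking $Q=H^{\{x\}}$ for $\exists$. Here
$\pi(R_1\cap(S'\times Q))=R\cap S'$, so the hypothesis applies to
$S'\times Q$ and gives the required result.
\end{proof}

\begin{theorem}[Witness Properties]
\label{thm:witness}
In the conservative semantics, a goal which succeeds has a ground instance
which succeeds, and every ground instance of a goal which fails also fails.
\end{theorem}

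\begin{proof}
Let $G$ succeed or fail, and let $V$ be its set of free variables. By
Lemma~\ref{lem:sets}, $R=\run(H^V;G)$ is nonempty or empty accordingly, and
the ground instance $Ga$ behaves as $\run(\{a\};G)$. By
Lemma~\ref{lem:restrict}, the latter is $\{a\}$ if $a\in R$, and is
$\emptyset$ for every $a$ if $R=\emptyset$.
\end{proof}

\section{The Abstract Semantics}
\label{sec:abstract}

In this section we recall Andrews' abstract semantics and prove that it
gives the outcome of every closed goal which does not flounder.

\subsection{Definitions and Roadmap}

For a goal $G$ which does not flounder, $\outcome_P(G)$ is $T$, $F$ or $U$
according as $G$ succeeds, fails or diverges. The truth values carry the
orderings $F<_tU<_tT$ and $U<_kT$, $U<_kF$. We write $\max_t$ and $\max_k$
for greatest elements in these orderings. For truth values $b$ and $c$, let
\[ b\amp c=\begin{cases}c&\text{if }b=T,\\ b&\text{otherwise,}\end{cases}
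\qquad
b\vee c=\begin{cases}c&\text{if }b=F,\\ b&\text{otherwise,}\end{cases} \]
and let $\neg$ exchange $T$ and $F$ and fix $U$. Both binary operations are
associative, and $\neg(b\vee c)=\neg b\amp\neg c$.

An \emph{unfolding} of a formula or stack is obtained by replacing a
predicate call by its body, finitely many times in succession. The
$N$-formulas and $O$-formulas are given by
\[ N ::= s=t \mid p(\vec t\,) \mid N\amp N \mid \exists x\,N \mid \neg O,
\qquad O ::= N \mid O\vee O. \]
The following rules may be applied to any subformula. In R2 and R5, $B$
must be an $N$-formula.
\[
\begin{array}{lrcl}
\text{R1} & (B_1\vee B_2)\amp C &\rhd& (B_1\amp C)\vee(B_2\amp C)\\
\text{R2} & B\amp(C_1\vee C_2) &\rhd& (B\amp C_1)\vee(B\amp C_2)\\
\text{R3} & \exists x(B_1\vee B_2) &\rhd& \exists x\,B_1\vee\exists x\,B_2\\
\text{R4} & \If[\vec x](B_1\vee B_2,C) &\rhd&
  \If[\vec x](B_1,C)\vee((\neg\exists\vec x\,B_1)\amp\If[\vec x](B_2,C))\\
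\text{R5} & \If[\vec x](B,C) &\rhd& \exists\vec x(B\amp C)
\end{array}
\]
Rewriting always ends in an $O$-formula (Appendix~\ref{app}), the
\emph{depth-first normal form} $\dfnf(G)$. Our proof applies to every
normal form of $G$, so we do not need uniqueness.

The valuation $v$ is defined on closed $O$-formulas. An equation has value
$T$ if its sides are identical and $F$ otherwise. A predicate call has
value $U$. The connectives $\amp$, $\vee$ and $\neg$ are interpreted as
above, and $v(\exists x\,B)=\max_t\{v(B[x:=t])\mid t\in H\}$. The
\emph{denotation} of $P$ is
\[ v_P(G)=\max\nolimits_k\{\,v(\dfnf(G'))\mid
   G'\text{ is an unfolding of }G\,\}. \]

The proof that $v_P(G)=\outcome_P(G)$ has three steps.
Section~\ref{sec:unfold} reduces the problem to computations which stop at
the first predicate call. Section~\ref{sec:branches} expresses
$v(\dfnf(G))$ in terms of a list of truth functions attached to $G$.
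Section~\ref{sec:main} shows that the same list describes those
computations.

\subsection{Unfoldings}
\label{sec:unfold}

Let $\run_0$ be like $\run$, except that a predicate call ends the whole
computation with a new result $\up$. This is Andrews' pessimistic
semantics. The \emph{size} of a stack is its number of atoms, connectives
and quantifiers. Every recursive call of $\run_0$ is on a smaller stack, so
$\run_0$ always terminates.

\begin{lemma}[Unfolding]
\label{lem:unfold}
Suppose that $\run(S;\alpha)$ does not flounder.
\begin{enumerate}
\item For each unfolding $\alpha'$ of $\alpha$, either
  $\run_0(S;\alpha')=\up$, or $\run_0(S;\alpha')$ and $\run(S;\alpha)$
  return the same set.
\item If $\run(S;\alpha)$ terminates, the second alternative holds for
  some $\alpha'$.
\end{enumerate}
\end{lemma}

\begin{proof}
An unfolding of a call is the call itself or an unfolding of its body. An
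unfolding of any other formula is obtained by unfolding its immediate
subformulas. Unfolding commutes with substitution and adds no free
variables.

Run the computations of $\alpha$ and $\alpha'$ side by side, keeping the
second stack an unfolding of the first. The first computation passes all
its mode checks, and hence so does the second. They therefore apply the
same clauses to the same sets, except when the first meets a call. If that
call was expanded in forming $\alpha'$, the first computation expands it
while the second waits. If not, the second ends with $\up$. Each wait is
finite, since $\alpha'$ was formed by finitely many expansions, and the
second computation terminates. This proves (1).

For (2), suppose that the first computation expands $n$ calls in all. Form
$\alpha'$ in $n$ rounds, each expanding every call present. A call left in
$\alpha'$ lies inside $n$ nested expansions, so to reach it would require
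the first computation to expand at least $n+1$ calls.
\end{proof}

\subsection{Branches and Normal Forms}
\label{sec:branches}

A \emph{truth function} maps assignments to truth values. We apply $\amp$,
$\vee$ and $\neg$ to truth functions pointwise, and write $\exists\vec x\,f$
for the $\max_t$ of $f$ over all values of $\vec x$.

Each formula has a finite nonempty list of \emph{branches}, which are truth
functions of its free variables. If $B$ has branches $b_1,\dots,b_m$ and
$C$ has branches $c_1,\dots,c_n$, the definition is as follows.
\[
\begin{array}{l|l}
\text{formula} & \text{branches}\\ \hline
s=t & \text{the function which is $T$ where $sa=ta$ and $F$ elsewhere}\\
p(\vec t\,) & \text{the constant } U\\
B\vee C & b_1,\dots,b_m,c_1,\dots,c_n\\
B\amp C & (b_i\amp c_j)_{i,j}\\
\exists x\,B & (\exists x\,b_i)_i\\
\neg B & \neg(b_1\vee\dots\vee b_m)\\
\If[\vec x](B,C) & (g_i\amp\exists\vec x(b_i\amp c_j))_{i,j}
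\end{array}
\]
Pairs $(i,j)$ are ordered lexicographically. The \emph{guard} $g_i$ is
$(\neg\exists\vec x\,b_1)\amp\dots\amp(\neg\exists\vec x\,b_{i-1})$, with
$g_1=T$. Substituting ground terms in a formula just fixes the
corresponding arguments of its branches. We put
$|B|=b_1\vee\dots\vee b_m$. For closed $B$, this is the first branch
different from $F$, or $F$ if there is none.

\begin{lemma}[Normal Forms]
\label{lem:nf}
For every closed formula $G$, $v(\dfnf(G))=|G|$.
\end{lemma}

\begin{proof}
The two sides of each rewrite rule have the same list of branches. For R1
and R3 this is immediate. An $N$-formula has exactly one branch, which gives
R2 and R5. For R4, let $B_1$ have $k$ branches. The branches of the left
side with $i\le k$ are those of $\If[\vec x](B_1,C)$. For $i>k$, the first
$k$ factors of $g_i$ combine to
$\neg(\exists\vec x\,b_1\vee\dots\vee\exists\vec x\,b_k)$, the only branch
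of $\neg\exists\vec x\,B_1$. The remaining factors form the corresponding
branch of $\If[\vec x](B_2,C)$.

Branches are defined compositionally, so $|G|=|\dfnf(G)|$. Finally, because
$N$-formulas have one branch, $|\cdot|$ satisfies the defining clauses of
$v$ on closed $O$-formulas.
\end{proof}

\subsection{Branches and Computations}
\label{sec:main}

We let a truth function $f$ act on a set $S$ of assignments by
\[ S\cdot f=\begin{cases}
\{a\in S\mid f(a)=T\} & \text{if $f$ does not take the value $U$ on $S$,}\\
\up & \text{if $f$ takes the value $U$ but not $T$ on $S$,}\\
\text{undefined} & \text{if $f$ takes both values on $S$.}
\end{cases} \]
Products associate to the left, and are undefined if any step is undefined.
We put $\up\cdot f=\pi\up=S\times\up=\up$. Note that $S\cdot f=\emptyset$
iff $f$ is $F$ throughout $S$.

\begin{lemma}[Two Laws]
\label{lem:laws}
Each of the following equations holds whenever its right side is defined.
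In the second, $h_1,\dots,h_n$ do not depend on $\vec x$.
\begin{align}
S\cdot(f\amp h) &= S\cdot f\cdot h \label{eq:and}\\
S\cdot(\exists\vec x\,f)\cdot h_1\cdots h_n &=
  \pi\bigl((S\times H^{\vec x})\cdot f\cdot h_1\cdots h_n\bigr)
  \label{eq:ex}
\end{align}
\end{lemma}

\begin{proof}
If $S\cdot f=\up$, then $f\amp h=f$ on $S$. If $S\cdot f$ is a set, then
$f\amp h$ equals $h$ on that set and $F$ on the rest of $S$. This gives
\eqref{eq:and}.

In \eqref{eq:ex}, $f$ takes at most one value other than $F$ on
$S\times H^{\vec x}$, say on the subset $R$. Then $\exists\vec x\,f$ takes
that value on $\pi R$ and is $F$ on the rest of $S$. This gives the case
$n=0$. Each $h_i$ has the same value at an assignment as at its projection,
so its action commutes with $\pi$.
\end{proof}

For a stack $\alpha=G_1,\dots,G_n$, let $L(S;\alpha)$ be the list of all
products $S\cdot f_1\cdots f_n$, where $f_i$ runs through the branches of
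$G_i$, in lexicographic order. Some entries may be undefined. A list
\emph{yields} $\emptyset$ if all its entries are $\emptyset$. It yields
$r$, where $r$ is a nonempty set or $\up$, if it begins with zero or more
entries $\emptyset$ followed by $r$.

For a constant $f$, the product $\one\cdot f$ is $\one$, $\emptyset$ or
$\up$ according as $f$ is $T$, $F$ or $U$. Hence, for closed $G$,
\begin{equation}
\label{eq:closed}
L(\one;G)\text{ yields $\one$, $\emptyset$ or $\up$ according as $|G|$ is
$T$, $F$ or $U$.}
\end{equation}

\begin{lemma}[Main Lemma]
\label{lem:main}
If $\run_0(S;\alpha)=r\ne\flounder$, then $L(S;\alpha)$ yields $r$.
\end{lemma}

\begin{proof}
By induction on the size of $\alpha$. The claim is trivial if $S$ or
$\alpha$ is empty. Otherwise write $\alpha=G,\beta$. None of the recursive
calls actually made flounders, so the induction hypothesis applies to each
of them. Cases are on the form of $G$.

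\emph{Predicate call.} The first entry is $\up$.

\emph{Equation $s=t$.} The list is $L(\{a\in S\mid sa=ta\};\beta)$.

\emph{$B\vee C$.} The list is $L(S;B,\beta)$ followed by $L(S;C,\beta)$.

\emph{$B\amp C$.} By \eqref{eq:and}, the list agrees with $L(S;B,C,\beta)$
wherever the latter is defined.

\emph{$\exists x\,B$.} By \eqref{eq:ex}, the list agrees with the projection
of $L(S\times H^{\{x\}};B,\beta)$ wherever the latter is defined.
Projection preserves emptiness and nonemptiness.

\emph{$\neg B$.} By the mode check, the only branch of $G$ has the constant
value $\neg|Ba|$ on $S$. By the induction hypothesis and \eqref{eq:closed},
this value is $F$, $T$ or $U$ according as the test returns $\one$,
$\emptyset$ or $\up$. Accordingly the list consists of empty sets, equals
$L(S;\beta)$, or begins with $\up$, as required.

\emph{$\If[\vec x](B,C)$.} Let $Q$ be the result of the test, a set or
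$\up$. By the mode check, the branches $b_i$ of $B$ coincide on
$S\times H^{\vec x}$ with those of $Ba$. So by the induction hypothesis,
the list of products $(S\times H^{\vec x})\cdot b_i$ yields $S\times Q$.

If $Q=\emptyset$, every $b_i$ is $F$ on $S\times H^{\vec x}$, and so every
branch of $G$ is $F$ on $S$, as required. Otherwise there is a $k$ such
that the $b_i$ with $i<k$ are $F$ on $S\times H^{\vec x}$, while
$(S\times H^{\vec x})\cdot b_k=S\times Q$. On $S$, the branches of $G$ with
$i<k$ are then $F$, and the guard $g_k$ is $T$. By \eqref{eq:and} and
\eqref{eq:ex}, the entries of $L(S;\alpha)$ with $i=k$ agree with the
projection of $L(S\times Q;C,\beta)$ wherever the latter is defined.

If $Q=\up$, the first of these entries is $\up$, and we are done. If $Q$ is
a nonempty set, these entries yield $r$ by the induction hypothesis.
Moreover $\exists\vec x\,b_k$ is then $T$ on $S$, so all later guards are
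$F$ on $S$ and all later entries are $\emptyset$.
\end{proof}

\subsection{The Denotation Theorem}

\begin{theorem}[Denotation]
\label{thm:denotation}
If $G$ is a closed goal which does not flounder in the conservative
semantics, then $v_P(G)$ is defined and equals $\outcome_P(G)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sets}, $\run(\one;G)$ returns $\one$, returns $\emptyset$
or does not terminate, according as $\outcome_P(G)$ is $T$, $F$ or $U$. Let
$G'$ be an unfolding of $G$. By Lemma~\ref{lem:unfold}, $\run_0(\one;G')$ is
$\one$, $\emptyset$ or $\up$. By Lemma~\ref{lem:main}, \eqref{eq:closed} and
Lemma~\ref{lem:nf}, $v(\dfnf(G'))$ is accordingly $T$, $F$ or $U$.

Lemma~\ref{lem:unfold}(1) now says that each value $v(\dfnf(G'))$ is either
$U$ or $\outcome_P(G)$. If the outcome is $U$, there is nothing more to
prove. If it is $T$ or $F$, it is attained by Lemma~\ref{lem:unfold}(2).
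\end{proof}

\subsection{Examples}

Let $G$ be $\If[w](w=0\vee w=1,\ z=w)$. The test returns only the assignment
$w\mapsto 0$, so $\run(H^{\{z\}};G)$ contains only $z\mapsto 0$. On the
abstract side, $G$ has two branches. The first is $T$ exactly at
$z\mapsto 0$. The second has the guard $\neg\exists w(w=0)$, and so is $F$
everywhere. The guards thus express commitment to the first solution.

The next example shows why the action $S\cdot f$ is left partial. Let $B$ be
$\neg(x=0\amp p)$, whose branch is $U$ at $x\mapsto 0$ and $T$ elsewhere.
Then
\[ v((\exists x\,B)\amp 0=1)=F, \qquad v(\exists x(B\amp 0=1))=U. \]
So $v$ does not in general allow the scope of a quantifier to be widened
over the rest of the stack, although this is what the operational rule for
$\exists$ does. Lemma~\ref{lem:laws} justifies the step when $T$ and $U$ are
not mixed. Lemma~\ref{lem:main} shows that they are not mixed in any entry
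which a non-floundering computation reads. Both goals displayed above
flounder.

\section{Conclusions}
\label{sec:conclusions}

We have proved Andrews' two theorems on firm cut under their original
hypotheses. The simplifications are as follows.
\begin{itemize}
\item Unification is dealt with once, in Lemma~\ref{lem:sets}. Both witness
  properties are then cases of one statement about intersecting sets.
\item The five rewrite rules are identities between lists of truth
  functions. This replaces both the confluence proof and the
  transformations of computations.
\item The existential quantifier is handled by law~\eqref{eq:ex}. The
  denotation theorem therefore needs neither the witness properties nor
  their partial converse.
\end{itemize}
The proof also shows that normal forms can be left out of the abstract
semantics. For a closed, non-floundering goal $G$, the outcome is the most
defined of the values $|G'|$, as $G'$ ranges over the unfoldings of $G$.

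\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}%
\setlength{\itemsep}{0pt}}
\item Andrews, J.~H. (1997). A logical semantics for depth-first Prolog with
  ground negation. \emph{Theoretical Computer Science} 184, 105--143.
\item Andrews, J.~H. (2003). The witness properties and the semantics of the
  Prolog cut. \emph{Theory and Practice of Logic Programming} 3, 1--59.
  arXiv:cs/0201029.
\item Apt, K.~R. (1997). \emph{From Logic Programming to Prolog}. Prentice
  Hall.
\item Debray, S.~K. and Mishra, P. (1988). Denotational and operational
  semantics for Prolog. \emph{Journal of Logic Programming} 5, 61--91.
\item Dershowitz, N. (1987). Termination of rewriting. \emph{Journal of
  Symbolic Computation} 3, 69--116.
\item Drabent, W. (2016). Proving completeness of logic programs with the
  cut. arXiv:1602.08778.
\item Elbl, B. (1999). A declarative semantics for depth-first logic
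  programs. \emph{Journal of Logic Programming} 41, 27--66.
\item Jaffar, J. and Lassez, J.-L. (1987). Constraint logic programming. In
  \emph{Proceedings of POPL 1987}, 111--119.
\item McCarthy, J. (1963). A basis for a mathematical theory of computation.
  In \emph{Computer Programming and Formal Systems}, North-Holland, 33--70.
\item Spoto, F. (2000). Operational and goal-independent denotational
  semantics for Prolog with cut. \emph{Journal of Logic Programming} 42,
  1--46.
\end{list}

\appendix
\section{Existence of Normal Forms}
\label{app}

The following lemma is needed only to give meaning to the notation
$\dfnf(G)$.\footnote{The arXiv version of Andrews (2003) proves termination
using a ``potential depth'' which is said never to increase. However, R1
raises it from 3 to 4 on $(p\vee q)\amp\neg r$. The weight used here avoids
this problem.}

\begin{lemma}
Rewriting by R1--R5 terminates, and every normal form is an $O$-formula.
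\end{lemma}

\begin{proof}
Give equations and predicate calls weight $2$. If $B$ and $C$ have weights
$b$ and $c$, give $B\vee C$, $B\amp C$, $\exists x\,B$ and $\neg B$ the
weights $b+c+1$, $bc$, $2b$ and $b$. Give $\If[x_1,\dots,x_n](B,C)$ the
weight $cK^b$, where $K=2^{n+1}$. All weights are integers, are at least
$2$, and increase strictly with the weight of each subformula.

Rules R1, R2 and R3 lower the weight by $c-1$, $b-1$ and $1$. Rule R5 lowers
it because $2^nb<K^b$. By the same inequality, the right side of R4 has
weight
\[ cK^{b_1}+1+2^nb_1\,cK^{b_2} < 2cK^{b_1+b_2} \le cK^{b_1+b_2+1}, \]
and the last term is the weight of the left side. So rewriting terminates.

By induction, the immediate subformulas of a normal form are $O$-formulas,
and so each is a disjunction or an $N$-formula. The normal form cannot be an
$\If$, since R4 or R5 would apply. If it is a conjunction or an existential
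formula, its immediate subformulas are $N$-formulas, since otherwise R1, R2
or R3 would apply. In every case it is an $O$-formula.
\end{proof}

\end{document}
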